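# Sharp Limits to Static Revealed Preference Analysis with Centered Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguiar and Kashaev (2021) test utility maximization under measurement error that is restricted only by a centering condition. We prove limits on what any method can learn under that condition in the static model with known expenditure, even from infinitely many consumers. The main tool is an explicit set of mean budget shares that a rational population can match, to any accuracy, on every list of distinct budgets. It has two consequences for mean-zero errors in consumption. First, counterfactual bounds need not collapse as data accumulate. When observed mean shares are constant and positive, and the budgets become dense, we find the limit of the sharp bounds exactly. For two goods with equal shares it is $[(1-\ln2)/2,(1+\ln2)/2]\approx[0.153,0.847]$. Second, the smallest departure from constant positive shares that a design with $T$ distinct budgets can detect has order exactly $T^{-1/2}$. For two goods with equal shares we determine the asymptotic constant to within 5 percent. A separate argument shows that, in identically distributed trials, consumers whose budget shares are independent of prices satisfy the tested null hypotheses of both trembling-hand errors and price misperception, however long the experiment.

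## 1. Introduction

Choices in budget experiments often violate the Generalized Axiom of Revealed Preference (GARP), and some violations may be due to measurement error. Aguiar and Kashaev (2021), henceforth AK, allow for this while requiring only that the errors be centered. They develop a test of utility maximization and sharp bounds on counterfactual average demand.

AK show, by an example with choices near the corners of the budgets, that their static null hypothesis can be false. This leaves two questions. How close to rational behavior can a refutable pattern of choices lie? Do the counterfactual bounds become tight when price variation is rich?

We answer both questions around the benchmark of constant positive budget shares, that is, Cobb–Douglas demand. We take expenditure as known, as it is in experiments. Our bounds hold in the population, so a better statistic or a larger sample of consumers cannot overcome them.

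Our main construction is the following. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_T$ be independent standard exponential variables, and let $\phi$ be any function of them whose values are vectors of budget shares. On *any* $T$ distinct budgets, a population of utility maximizers can match the mean shares $\mathbb E[\boldsymbol\xi_t\phi(\boldsymbol\xi)]$, $t=1,\dots,T$, to any accuracy. Prices do not enter the formula, yet it is strong enough to give exact answers.

The first answer concerns counterfactuals. Suppose that consumption errors have mean zero and that mean shares are the same on all observed budgets. If a group of goods has mean share $a$, the sharp upper bound on its mean share at a new budget is never below $a(1-\ln a)$. It converges to this value as the observed budgets become dense. These inequalities describe the entire limiting identified set, for any number of goods.

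The second answer concerns testing. On distinct budgets, the null hypothesis contains a ball around Cobb–Douglas demand, Euclidean across trials, whose radius depends neither on the prices nor on $T$. The radius we obtain is exact for two goods with equal shares. It follows that departures smaller than a constant times $T^{-1/2}$ are undetectable, and we construct a design that attains this rate. With two goods, refuting any pattern of mean shares between 49 and 51 percent takes more than 1,200 distinct budgets. Without measurement error, two budgets can suffice. The lower bound survives conditional centering, and it extends to smooth interior demands with strongly convex indirect utility.

Finally, AK's experimental application uses randomly drawn budgets. We show that when trials are identically distributed, each of their two null hypotheses is implied by one scalar inequality. Becker's (1962) random choosers satisfy both inequalities. Failure to reject utility maximization with misperceived prices is therefore also what random behavior would produce.

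### Outline

Section 2 defines the null hypotheses and Section 3 gives the construction. Section 4 treats counterfactuals. Sections 5 and 6 treat testing with fixed and with random budgets. Section 7 discusses related work and Section 8 concludes. Proofs are in Appendix A.

## 2. Rationalizability with Centered Errors

### 2.1. The Null Hypotheses

There are $L\ge2$ goods and $T$ trials, indexed by $\mathcal T=\{1,\dots,T\}$. In trial $t$, prices are $p_t\in\mathbb R^L_{++}$ and consumption is $c_t\in\mathbb R^L_+$, normalized so that $p_t\cdot c_t=1$. The budget shares $s_{t,l}=p_{t,l}c_{t,l}$ form a point $s_t$ of the unit simplex $\Delta$. For a set $G$ of goods, write $s(G)=\sum_{l\in G}s_l$. Throughout, $\alpha\in\Delta$ has strictly positive components and $\|\cdot\|$ is the Euclidean norm.

An array $(p_t,c_t)_{t\in\mathcal T}$ is *rational* if one concave, continuous, locally nonsatiated utility function is maximized by each $c_t$ on its budget. By Afriat (1967) and Varian (1982), this is equivalent to GARP: there is no cycle $t_1,\dots,t_k,t_{k+1}=t_1$ along which $p_{t_i}\cdot c_{t_{i+1}}\le1$ for every $i$, with at least one inequality strict. In this normalization GARP is unchanged when prices and quantities exchange roles.

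Random objects are in boldface. As in AK, the observed array $(\mathbf p,\mathbf c)$ is bounded. The next definition restates the two hypotheses of their experimental application (their Assumptions 1.2 and 1.3 and Section 8).

**Definition 1.**

(i) The *trembling-hand null* holds if there is $\mathbf c^*\ge0$ such that $\mathbf p_t\cdot\mathbf c^*_t=1$ and $\mathbb E[\mathbf c_t-\mathbf c^*_t]=0$ for all $t$, and $(\mathbf p,\mathbf c^*)$ is almost surely rational.

(ii) The *misperception null* holds if there is a strictly positive $\mathbf p^*$ such that $\mathbf p^*_t\cdot\mathbf c_t=1$ and $\mathbb E[\mathbf p_t-\mathbf p^*_t]=0$ for all $t$, and $(\mathbf p^*,\mathbf c)$ is almost surely rational.

Either null holds *approximately* if there is a sequence of latent arrays satisfying the sign and budget restrictions along which the mean errors tend to zero and the probability of rationality tends to one.

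The approximate version is the one that AK test (their Theorem 2).

### 2.2. Fixed Designs

A *design* is a list $p=(p_t)_{t\in\mathcal T}$ of **pairwise distinct** price vectors. Let $\mathcal M(p)\subseteq\Delta^T$ be the convex hull of the share arrays that are rational at $p$, and let $\overline{\mathcal M}(p)$ be its closure.

Suppose that every consumer faces $p$, and let $m=\mathbb E[\mathbf s]$. The trembling-hand null holds if and only if $m\in\mathcal M(p)$. Since shares are bounded, it holds approximately if and only if $m\in\overline{\mathcal M}(p)$. We say that $p$ *refutes* $m$ when $m\notin\overline{\mathcal M}(p)$. If $m$ is not refuted, every distribution with mean $m$ lies in the tested null. No test then rejects it with probability above the test's size.

## 3. Mean Shares That No Design Can Refute

Let $\boldsymbol\xi=(\boldsymbol\xi_t)_{t\in\mathcal T}$ be independent exponential variables with mean one. Our first result concerns a family of consumers, indexed by $\theta$, whose shares are affine in $\theta$. The number $V_\theta(p_t)$ plays the role of indirect utility.

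**Lemma 1.** *Fix a design $p$ and a compact convex set $\Theta$ in a Euclidean space. For each $t$, let $s_t:\Theta\to\Delta$ be affine, let $c_t(\theta)$ be the bundle on budget $t$ with shares $s_t(\theta)$, and let $V_\theta(p_t)$ be continuous in $\theta$. Suppose that for all $\theta$ and all $r\ne t$,*
$$V_\theta(p_t)\ge V_\theta(p_r)\quad\Longrightarrow\quad p_r\cdot c_t(\theta)>1.\tag{1}$$
*Then, for every Borel function $\phi:\mathbb R^T_+\to\Theta$, the array $\big(s_t(\mathbb E[\boldsymbol\xi_t\phi(\boldsymbol\xi)])\big)_{t\in\mathcal T}$ is a convex combination of rational arrays of the form $(s_t(\theta_t))_{t\in\mathcal T}$ with all $\theta_t\in\Theta$.*

The idea is to assemble one rational consumer from many. Choose a type $\theta$, find its favorite among the remaining budgets, record its choice there, and delete that budget. Then repeat with a new type. By (1), the recorded choices satisfy GARP whatever types are used.

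The difficulty is that prices determine which budget is deleted next. For any linear objective, the proof chooses the types so that the final value of the objective does not depend on the order of deletion. The exponential distribution makes this possible through the identity $\mathbb E f(\boldsymbol\xi_t)-f(0)=\mathbb E f'(\boldsymbol\xi_t)$.

Applying Lemma 1 to Cobb–Douglas types gives our main theorem. Define
$$\mathcal Z_T=\Big\{\big(\mathbb E[\boldsymbol\xi_t\phi(\boldsymbol\xi)]\big)_{t\in\mathcal T}\ :\ \phi:\mathbb R_+^T\to\Delta\text{ is Borel}\Big\}.$$

**Theorem 1.** *For every design $p$, $\mathcal Z_T\subseteq\overline{\mathcal M}(p)$. Moreover, if $m\in\mathcal Z_T$ and $0\le\delta<1$, then $(\alpha+\delta(m_t-\alpha))_{t\in\mathcal T}$ is a convex combination of rational arrays whose shares all lie in $\alpha+\delta(\Delta-\alpha)$.*

**Example 1.** Let $L=T=2$. Let $\phi$ assign all expenditure to good 1 when $\boldsymbol\xi_1>\boldsymbol\xi_2$, and to good 2 otherwise. The resulting mean shares of good 1 are $3/4$ and $1/4$. By symmetry and convexity, no pair of distinct budgets refutes mean shares that lie between $1/4$ and $3/4$.

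## 4. Counterfactuals

Let $p_1,p_2,\dots$ be distinct observed budgets, and let $p_0$ be a new budget that differs from all of them. Suppose that mean shares equal $\alpha$ on every observed budget. This holds, for instance, in a population of Cobb–Douglas consumers with centered trembles. The sharp identified set for mean shares at $p_0$ is
$$S_T=\big\{m_0\in\Delta:(m_0,\alpha,\dots,\alpha)\in\overline{\mathcal M}(p_0,p_1,\dots,p_T)\big\}.$$
This is AK's Average Varian Support Set (their Section 4.2) for trembling-hand errors and unit expenditure, expressed in shares.

Let $\psi(a)=a(1-\ln a)$, with $\psi(0)=0$, and define the polytope
$$P(\alpha)=\{m_0\in\Delta:\ m_0(G)\le\psi(\alpha(G))\text{ for every set }G\text{ of goods}\}.$$

**Theorem 2.** *For every $T$, $P(\alpha)\subseteq S_T$. If $\{p_t\}_{t\ge1}$ is dense in a neighborhood of $p_0$, then $\bigcap_TS_T=P(\alpha)$.*

The limiting bounds on the mean share of good $l$ are $1-\psi(1-\alpha_l)$ and $\psi(\alpha_l)$. With equal shares, they are approximately $[0.153,0.847]$ for two goods and $[0.063,0.700]$ for three. In contrast, for a Cobb–Douglas consumer observed without error on dense budgets, the weak axiom alone determines demand at $p_0$.

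## 5. Testing with a Fixed Design

### 5.1. A Ball Inside Every Null Hypothesis

We measure the distance from constant shares good by good, in relative terms. Set
$$d_\alpha(m)=\max_l\Big(\sum_{t\in\mathcal T}\big(m_{t,l}/\alpha_l-1\big)^2\Big)^{1/2},\qquad \kappa_L=\ln2\,\sqrt{\frac{L}{2L-2}}.$$
Thus $\kappa_2=\ln2$, $\kappa_3>0.6$, and $\kappa_L>0.49$ for every $L$.

**Theorem 3.**

*(i) If $m\in\Delta^T$ and $d_\alpha(m)<\kappa_L$, then $m\in\mathcal M(p)$ for every design $p$. The true shares can be taken in $\alpha+\delta(\Delta-\alpha)$, where $\delta=d_\alpha(m)/\kappa_L$.*

*(ii) Suppose that $\alpha(G)=1/2$ for some $G$. For every $\kappa>\ln2$, some finite design refutes an array $m$ with $d_\alpha(m)\le\kappa$.*

For two goods with equal shares, $\ln2$ is therefore the largest radius that works for all designs. Part (i) also shows that when $d_\alpha(m)$ is small, all true shares can be kept close to $\alpha$.

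One might try to recover power by making the errors orthogonal to instruments. The next result shows that this does not help inside the ball, and that misperception is subject to the same bound.

**Corollary 1.** *Let $\mathbf z$ be a random vector such that $d_\alpha(\mathbb E[\mathbf s\mid\mathbf z])<\kappa_L$ almost surely.*

*(i) If $\mathbf p$ is a function of $\mathbf z$ and the budgets are almost surely distinct, the trembling-hand null holds with $\mathbb E[\mathbf c-\mathbf c^*\mid\mathbf z]=0$.*

*(ii) If $\mathbf c$ is a function of $\mathbf z$ and the bundles are almost surely distinct and strictly positive, the misperception null holds with $\mathbb E[\mathbf p-\mathbf p^*\mid\mathbf z]=0$.*

If each consumer's own shares lie in the ball, one may take $\mathbf z=(\mathbf p,\mathbf c)$. The errors are then centered conditionally on all the data. The rationalizing preferences may depend on $\mathbf z$, as AK's null permits.

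### 5.2. The Smallest Detectable Departure

Define the *resolution* of $T$ budgets by
$$\rho_T(\alpha)=\inf\Big\{\max_{t,l}|m_{t,l}/\alpha_l-1|\ :\ m\in\Delta^T\text{ is refuted by some design}\Big\}.$$
This definition favors the analyst, who chooses both the design and the alternative. Theorem 3 gives $\rho_T(\alpha)\ge\kappa_L/\sqrt T$.

To match this rate, split the goods into two nonempty groups. In a *sale design*, the first group is discounted in half of the trials and the second group in the other half. All undiscounted prices equal one.

**Proposition 1.** *For every such split and every even $T$, there is a sale design on which every rational consumer's share of spending on undiscounted goods, averaged over trials, is at most*
$$\frac12+\Big(\frac12+o(1)\Big)\sqrt{\frac{\ln2}{T}}.$$
*The term $o(1)$ depends only on $T$ and vanishes as $T\to\infty$.*

Constant shares give an average of exactly $1/2$. The inequality is linear, so it is unaffected by centered trembles. A small shift of spending toward undiscounted goods is therefore refutable. The discounts in the proof are very small, so the design is a theoretical benchmark rather than a laboratory protocol.

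**Theorem 4.** *Let $a=\max_G\min\{\alpha(G),1-\alpha(G)\}$. Then $\sqrt T\rho_T(\alpha)\ge\kappa_L$ for every $T$, and*
$$\limsup_{T\to\infty}\sqrt T\rho_T(\alpha)\le\frac{\sqrt{\ln2}}{2a}.$$
*For two goods with equal shares,*
$$0.797<\sqrt{2/\pi}\le\liminf_{T\to\infty}\sqrt T\rho_T(\alpha)\le\limsup_{T\to\infty}\sqrt T\rho_T(\alpha)\le\sqrt{\ln2}<0.833.$$

If no good has a share above $2/3$, then $a\ge1/3$. In that case the rate $T^{-1/2}$ holds with constants that do not depend on the number of goods.

### 5.3. Other Benchmarks

The lower bound is not special to Cobb–Douglas demand.

**Proposition 2.** *Let $\Pi\subset\mathbb R^L_{++}$ be compact and convex. Let $V$ be an indirect utility function at unit income that is twice continuously differentiable near $\Pi$, with strictly negative partial derivatives and a positive definite Hessian on $\Pi$. Let $s^0(\cdot)$ be its share function. There is $\kappa>0$, depending only on $V$ and $\Pi$, such that for every $T$, every design $p$ in $\Pi$, and every $m\in\Delta^T$,*
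$$\sum_t\|m_t-s^0(p_t)\|^2\le\kappa^2\quad\Longrightarrow\quad m\in\mathcal M(p).$$

Around such a demand, departures of size $\kappa/\sqrt T$ per trial are undetectable. If mean demand equals this benchmark on all observed budgets in $\Pi$, the counterfactual set at a new budget $p_0\in\Pi$ always contains the shares within distance $\kappa$ of $s^0(p_0)$.

## 6. Testing with Randomly Drawn Budgets

In the experiment of Ahn et al. (2014), budgets are drawn at random. AK's centering conditions average over these draws. If trials are identically distributed, additional trials only repeat the same mean restriction. Write $\bar p=\mathbb E[\mathbf p_1]$ and $\bar c=\mathbb E[\mathbf c_1]$.

**Theorem 5.** *Suppose that $(\mathbf p_t,\mathbf c_t)$ has the same distribution for every $t$. The number of trials and the dependence across trials are arbitrary.*

*(i) If $\mathbb E[1/(\mathbf p_1\cdot\bar c)]\le1$, the trembling-hand null holds approximately.*

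*(ii) If $\mathbb E[1/(\bar p\cdot\mathbf c_1)]\le1$, the misperception null holds approximately.*

*(iii) Both inequalities hold if the shares $\mathbf s_1$ are independent of the prices $\mathbf p_1$.*

Part (iii) covers consumers who choose uniformly at random on each budget, the usual benchmark for the power of revealed preference tests (Bronars, 1987). These consumers satisfy the misperception null that AK fail to reject, whatever the length of the experiment. That non-rejection cannot by itself separate utility maximization from random choice.

By part (i), the tested trembling-hand null can fail only if the distribution of observations changes across trials or the scalar inequality fails. We have not reanalyzed the experimental data.

## 7. Relation to the Literature

The closest work is AK, whose Appendix D.2 establishes that the static null is refutable. Kitamura and Stoye (2018, 2019) characterize rationalizability and sharp counterfactual bounds when the full distribution of demand is observed on each budget. With a fixed design and centered errors, only its mean is informative. Crawford and Tian (2026) study a different loss of empirical content, that of error-free GARP as the number of goods grows.

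Theorems 1 and 3 can be read as quantitative Sonnenschein–Mantel–Debreu theorems for market demand with equal incomes and nonnegative consumption. Shafer and Sonnenschein (1982) survey the classical results and observe that nonnegativity restricts market demand. Andreu (1982) studies finite sets of prices, and Chiappori and Ekeland (1999) give local decompositions of analytic market demand. Maes and Malhotra (2024) obtain restrictions from higher moments. We are not aware of an earlier sharp radius that is uniform over designs, or of an earlier version of the limit set in Theorem 2 or the rate in Theorem 4.

Proposition 1 is related in spirit to Hildenbrand's (1983) argument that averaging over incomes yields a law of demand. The trembling-hand conclusion for price-independent shares follows from Becker's (1962) observation that random choice has Cobb–Douglas mean demand. Theorem 5 adds the weaker scalar conditions and the misperception case.

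The proofs borrow several ideas. A strategy that equalizes payoffs across an opponent's moves by averaging over a random continuation goes back to Cover (1965); see also Abernethy et al. (2008). Exponential variables make the order of play irrelevant in the gladiator game of Kaminsky et al. (1984). The function $\psi$ arises as it does in the Hardy–Littlewood maximal inequality. The potential in Proposition 1 adapts that of exponential weights (Cesa-Bianchi and Lugosi, 2006).

The proof of Theorem 3 uses the variance argument familiar from Jung's theorem, together with a moment inequality for log-concave variables (Lemma 2). Melbourne et al. (2025) prove that inequality for mean-zero variables with the sharp constant $1/\sqrt2$. The median argument in Lemma 2.1 of Pinelis (2026) gives the constant $1/2$ for an arbitrary mean. We need the sharp constant for an arbitrary mean, and obtain it by the reduction to two-sided exponentials used by Melbourne et al.

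## 8. Conclusion

In the static model with known expenditure, a centering condition leaves utility maximization refutable but sharply limits what can be learned. Around constant shares, $T$ distinct budgets resolve departures of order $T^{-1/2}$ and no smaller, and counterfactual bounds converge to a large polytope. Tighter conclusions from such designs require further restrictions on errors or preferences. We leave open the exact asymptotic constant in Theorem 4 and the exact radius beyond two goods with equal shares. Our results do not address AK's dynamic model.

## A. Appendix

### A.1. Proof of Lemma 1

Let $C$ be the set of $(\theta_t)_t\in\Theta^T$ for which some ordering $t_1,\dots,t_T$ of the trials satisfies
$$V_{\theta_{t_i}}(p_{t_i})\ge V_{\theta_{t_i}}(p_{t_j})\quad\text{whenever }i<j.$$
The set $C$ is a finite union of compact sets, so its convex hull is compact. For a point of $C$, condition (1) gives $p_{t_j}\cdot c_{t_i}(\theta_{t_i})>1$ whenever $i<j$. Revealed preference between distinct trials can thus run only from earlier to later ones, and GARP holds.

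The maps $s_t$ are affine, so it suffices to show that $(\mathbb E[\boldsymbol\xi_t\phi(\boldsymbol\xi)])_t\in\operatorname{conv}C$. By separation, this follows if, for all vectors $y_1,\dots,y_T$,
$$\sum_ty_t\cdot\mathbb E[\boldsymbol\xi_t\phi(\boldsymbol\xi)]\le\max_C\sum_ty_t\cdot\theta_t.\tag{2}$$

For $K\subseteq\mathcal T$, put $\mathbf y_K=\sum_{t\in K}\boldsymbol\xi_ty_t$. Let $h(x)=\max_{\theta\in\Theta}x\cdot\theta$. The left side of (2) equals $\mathbb E[\mathbf y_{\mathcal T}\cdot\phi(\boldsymbol\xi)]$, which is at most $\mathbb Eh(\mathbf y_{\mathcal T})$.

For $\varepsilon>0$, define $h_\varepsilon(x)=\max_{\theta\in\Theta}\{x\cdot\theta-\varepsilon\|\theta\|^2\}$. This function is continuously differentiable. Its gradient is the unique maximizer, which lies in $\Theta$. With $R=\max_\Theta\|\theta\|^2$, we have $h-\varepsilon R\le h_\varepsilon\le h$. Set
$$F(K)=\mathbb Eh_\varepsilon(\mathbf y_K),\qquad\theta(K)=\mathbb E\nabla h_\varepsilon(\mathbf y_K)\in\Theta.$$
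If $f$ has a bounded continuous derivative, integration by parts gives $\mathbb Ef(\boldsymbol\xi_t)-f(0)=\mathbb Ef'(\boldsymbol\xi_t)$. Apply this conditionally on the other coordinates to $f(x)=h_\varepsilon(\mathbf y_{K\setminus\{t\}}+xy_t)$. The result is
$$F(K)-F(K\setminus\{t\})=y_t\cdot\theta(K)\quad\text{for every }t\in K.\tag{3}$$

Start with $K_1=\mathcal T$. Given $K_i$, let $t_i$ maximize $V_{\theta(K_i)}(p_t)$ over $t\in K_i$. Set $\theta_{t_i}=\theta(K_i)$ and $K_{i+1}=K_i\setminus\{t_i\}$. The resulting point belongs to $C$. By (3) and $F(\emptyset)\le0$,
$$\sum_ty_t\cdot\theta_t=F(\mathcal T)-F(\emptyset)\ge\mathbb Eh(\mathbf y_{\mathcal T})-\varepsilon R.$$
Letting $\varepsilon\to0$ proves (2). ∎

### A.2. Proof of Theorem 1

Take $\Theta=\alpha+\delta(\Delta-\alpha)$, $s_t(\theta)=\theta$, and $V_\theta(p_t)=-\sum_l\theta_l\ln p_{t,l}$. Every $\theta\in\Theta$ is strictly positive. Since $x\ge1+\ln x$, with equality only at $x=1$, distinct budgets satisfy
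$$p_r\cdot c_t(\theta)=\sum_l\theta_l\frac{p_{r,l}}{p_{t,l}}>1+V_\theta(p_t)-V_\theta(p_r).$$
This gives (1). If $\phi$ generates $m\in\mathcal Z_T$, apply Lemma 1 to $\alpha+\delta(\phi-\alpha)$. This proves the second assertion. Letting $\delta\to1$ proves the first. ∎

### A.3. Proof of Theorem 2

*Step 1: inclusion.* We use the following result of Edmonds (1970). Let $F$ be a submodular set function on $\{1,\dots,L\}$ with $F(\emptyset)=0$. The set of vectors $x$ satisfying $x(G)\le F(G)$ for every $G$, with equality for the full set, is the convex hull of the vectors
$$x_{l_k}=F(\{l_1,\dots,l_k\})-F(\{l_1,\dots,l_{k-1}\}),$$
one for each ordering $l_1,\dots,l_L$.

Since $\psi$ is concave, $F(G)=\psi(\alpha(G))$ is submodular. Since $S_T$ is convex, it suffices to show that $S_T$ contains these vectors.

Fix an ordering and put $A_k=\alpha_{l_1}+\dots+\alpha_{l_k}$, with $A_0=0$. Apply Theorem 1 to the trials $0,\dots,T$. The variable $\exp(-\boldsymbol\xi_0)$ is uniform on $(0,1)$. Let $\phi$ assign all expenditure to good $l_k$ when this variable lies in $(A_{k-1},A_k]$. For $t\ge1$, independence gives $\mathbb E[\boldsymbol\xi_t\phi]=\alpha$. For the new budget,
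$$\mathbb E[\boldsymbol\xi_0\phi_{l_k}]=\int_{A_{k-1}}^{A_k}(-\ln u)\,du=\psi(A_k)-\psi(A_{k-1}).$$
Hence $P(\alpha)\subseteq S_T$.

*Step 2: a restriction from a nearby budget.* Fix a nonempty $G$, $\varepsilon\in(0,1)$, and $q\in(0,1]$. Consider the price vectors whose ratios $\pi_l$ to $p_{0,l}$ satisfy
$$\varepsilon\big((1-\varepsilon)q-1_G(l)\big)<\pi_l-1<\varepsilon\big(q-1_G(l)\big)\quad\text{for all }l.$$
They form a nonempty open set on which $|\pi_l-1|<\varepsilon$. For small $\varepsilon$, density gives an observed $p_t$ in this set.

Take a rational array with $s_0(G)\ge q$. Then
$$p_t\cdot c_0-1=\sum_ls_{0,l}(\pi_l-1)<\varepsilon(q-s_0(G))\le0,$$
so GARP requires $p_0\cdot c_t\ge1$. Put $z_l=p_{0,l}c_{t,l}$. We have $\sum_lz_l\ge1=\sum_l\pi_lz_l$, and therefore
$$0\ge\sum_l(\pi_l-1)z_l\ge\varepsilon\big((1-\varepsilon)q-z(G)\big).$$
Also $s_t(G)\ge(1-\varepsilon)z(G)$. Every rational array thus satisfies
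$$s_0(G)\ge q\quad\Longrightarrow\quad s_t(G)\ge(1-\varepsilon)^2q.\tag{4}$$

*Step 3: summing the restrictions.* Let $a=\alpha(G)$, fix a positive integer $N$, and put $k=\lceil aN\rceil$. For $q=j/N$, choose a trial $t(j)$ as in Step 2. By (4), every rational array satisfies
$$s_0(G)\le\frac{k+1}N+\frac1N\sum_{j=k+1}^N1\{s_0(G)\ge j/N\}\le\frac{k+1}N+\sum_{j=k+1}^N\frac{s_{t(j)}(G)}{(1-\varepsilon)^2j}.$$
The inequality between the outer expressions is linear. It therefore holds on $\overline{\mathcal M}$ once the design includes every $t(j)$. Each $m_0\in\bigcap_TS_T$ consequently satisfies
$$m_0(G)\le a+2/N+(1-\varepsilon)^{-2}a\ln(1/a).$$
Letting $N\to\infty$ and $\varepsilon\to0$ gives $m_0(G)\le\psi(a)$. ∎

### A.4. Proof of Theorem 3

We use two standard facts (Prékopa, 1973). Convolutions of log-concave densities are log-concave. The distribution and survival functions of a log-concave density are log-concave.

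**Lemma 2.** *If $\mathbf x$ has a log-concave density, then $\mathbb E|\mathbf x|\ge\ln2\,\sqrt{\operatorname{Var}\mathbf x}$. In particular, $\mathbb E|y\cdot\boldsymbol\xi|\ge\ln2\,\|y\|$ for every $y\in\mathbb R^T$.*

*Proof.* Subtracting the median does not increase $\mathbb E|\mathbf x|$. After shifting, reflecting and scaling, we may assume that the median is zero and that $\mathbb E\mathbf x^-\le\mathbb E\mathbf x^+=1/2$.

Let $Q$ be the quantile function, which is continuously differentiable on $(0,1)$. By log-concavity, $uQ'(u)$ is nondecreasing and $(1-u)Q'(u)$ is nonincreasing. Moreover,
$$\mathbb E\mathbf x^+=\int_{1/2}^1(1-u)Q'(u)\,du,\qquad\mathbb E\mathbf x^-=\int_0^{1/2}uQ'(u)\,du.$$
The first formula implies $(1-u)Q'(u)\ge1$ for $u\le1/2$. The second then gives $\mathbb E\mathbf x^-\ge\ln2-1/2$.

For $b\in[0,1]$, let $\mathbf x_b=\boldsymbol\xi_1-b\boldsymbol\xi_2-\ln\frac2{1+b}$. This variable has median zero and variance $1+b^2$. With $u_b=b/(1+b)$, its quantile function satisfies $Q_b'(u)=b/u$ below $u_b$ and $Q_b'(u)=1/(1-u)$ above $u_b$. Hence
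$$\mathbb E\mathbf x_b^+=\frac12,\qquad\mathbb E\mathbf x_b^-=b+\ln\frac2{1+b}-\frac12.$$
The last expression runs from $\ln2-1/2$ to $1/2$. Choose $b$ so that it equals $\mathbb E\mathbf x^-$.

The function $D=Q-Q_b$ vanishes at $1/2$ and integrates to zero on each half of $(0,1)$.

- On $(1/2,1)$, $(1-u)D'$ is nonincreasing. So $D$ first weakly increases and then weakly decreases.
- On $(0,u_b)$, $uD'$ is nondecreasing, and $D'\ge0$ on $(u_b,1/2)$. So on $(0,1/2)$, $D$ first weakly decreases and then weakly increases.

On each half, $D$ is therefore first nonnegative and then nonpositive. Since $Q+Q_b$ is increasing, $\int D\,(Q+Q_b)\le0$ on each half. Thus $\mathbb E\mathbf x^2\le\mathbb E\mathbf x_b^2$. The means agree, so $\operatorname{Var}\mathbf x\le1+b^2$.

Finally, $\mathbb E|\mathbf x|=b+\ln\frac2{1+b}\ge\ln2\,\sqrt{1+b^2}$. The two sides agree at $b=0$, and their difference has derivative
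$$\frac b{1+b}-\frac{b\ln2}{\sqrt{1+b^2}}\ge0,$$
because $\sqrt{1+b^2}/(1+b)\ge1/\sqrt2>\ln2$. ∎

*Part (i).* We first show that any array $m$ whose rows $m_t$ sum to one satisfies
$$d_\alpha(m)\le\kappa_L\quad\Longrightarrow\quad m\in\mathcal Z_T.\tag{5}$$
The $\Delta$-valued functions of $\boldsymbol\xi$ form a convex, weakly compact subset of $L^2$. Hence $\mathcal Z_T$ is convex and compact. At an array $y$ with columns $y^1,\dots,y^L\in\mathbb R^T$, its support function is
$$\mathbb E\max_l\ y^l\cdot\boldsymbol\xi.\tag{6}$$
Define $x^l\in\mathbb R^T$ by $x^l_t=m_{t,l}/\alpha_l-1$, and put $r_l=\mathbb E[\max_ky^k\cdot\boldsymbol\xi-y^l\cdot\boldsymbol\xi]\ge0$. By (6), we must show that
$$\sum_l\alpha_l\,x^l\cdot y^l\le\sum_l\alpha_lr_l.\tag{7}$$
Lemma 2 gives
$$r_k+r_l\ge\mathbb E|(y^k-y^l)\cdot\boldsymbol\xi|\ge\ln2\,\|y^k-y^l\|.$$
This is the only property of the $r_l$ that we use. By increasing them slightly and passing to the limit, we may assume that they are positive.

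Set $B=\sum_l\alpha_l/r_l$, $\beta_l=\alpha_l/(Br_l)$, and $\bar y=\sum_l\beta_ly^l$. The weights $\beta_l$ sum to one. The pairwise formula for a variance gives
$$\begin{aligned}(\ln2)^2\sum_l\beta_l\|y^l-\bar y\|^2&\le\frac12\sum_{k\ne l}\beta_k\beta_l(r_k+r_l)^2\\&=\sum_l\beta_lr_l^2+\Big(\sum_l\beta_lr_l\Big)^2-2\sum_l\beta_l^2r_l^2\\&\le\Big(2-\frac2L\Big)\sum_l\beta_lr_l^2.\end{aligned}$$
The last step uses $\sum\beta_l^2r_l^2\ge(\sum\beta_lr_l)^2/L$ and $(\sum\beta_lr_l)^2\le\sum\beta_lr_l^2$. Since $\sum_l\alpha_lx^l=0$ and $\|x^l\|\le\kappa_L$, Cauchy–Schwarz yields
$$\sum_l\alpha_l\,x^l\cdot y^l=\sum_l\alpha_l\,x^l\cdot(y^l-\bar y)\le\kappa_LB\sum_l\beta_lr_l\|y^l-\bar y\|\le B\sum_l\beta_lr_l^2=\sum_l\alpha_lr_l.$$
This proves (7), and hence (5).

If $0<\delta=d_\alpha(m)/\kappa_L<1$, apply (5) to $(\alpha+(m_t-\alpha)/\delta)_t$ and then use Theorem 1. If $\delta=0$, the array $m$ is itself Cobb–Douglas.

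*Part (ii).* We may assume that $\kappa\le1$. Put $m_{0,l}=(1+\kappa)\alpha_l$ for $l\in G$ and $m_{0,l}=(1-\kappa)\alpha_l$ otherwise. Then $m_0(G)=(1+\kappa)/2>\psi(1/2)$. By Theorem 2, a finite design refutes $(m_0,\alpha,\dots,\alpha)$. This array has $d_\alpha=\kappa$. ∎

### A.5. Proof of Corollary 1

By Theorem 3 and Carathéodory's theorem, for each design, every $m$ with $d_\alpha(m)<\kappa_L$ is a mixture of $TL+1$ rational arrays with strictly positive shares. The relation linking the design, $m$, the weights and the component arrays is semialgebraic. A semialgebraic relation has a semialgebraic, hence Borel, selection on its domain (van den Dries, 1998, Chapter 6).

Apply such a selection to $(\mathbf p,\mathbb E[\mathbf s\mid\mathbf z])$, and draw a component $\mathbf s^*$ using independent randomization. Then $\mathbb E[\mathbf s^*\mid\mathbf z]=\mathbb E[\mathbf s\mid\mathbf z]$. Dividing componentwise by $\mathbf p$, which is a function of $\mathbf z$, proves (i).

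For (ii), exchange prices and quantities. GARP is unaffected, and the perceived prices $\mathbf s^*_{t,l}/\mathbf c_{t,l}$ are strictly positive. ∎

### A.6. Proof of Proposition 1

Write $T=2k$. Fix $\eta\in(0,1)$ and $0<\gamma<2\ln2$. Choose $i_0$ so large that $\gamma\exp(\sqrt{\gamma/i_0})\le2\ln2$. Define
$$a_i=\sqrt{\gamma(i+i_0)}\quad(0\le i\le k),\qquad d_i=\eta\exp(2a_i-2a_k)\quad(1\le i\le k).$$
In trial $(1,i)$, each good in the first group costs $1-d_i$. In trial $(2,j)$, each good in the second group costs $1-d_j$. All other prices are one, and the budgets are distinct. For a rational consumer, let $x_i$ and $\tilde x_j$ be the shares of undiscounted goods in these trials.

*Step 1: the weak axiom.* At the prices of $(2,j)$, the bundle chosen in $(1,i)$ costs
$$1+\frac{d_i(1-x_i)}{1-d_i}-d_jx_i.$$
If this is at least one, then $(d_i+d_j)x_i\le d_i+d_id_j$, so $x_i\le d_i/(d_i+d_j)+\eta$. The symmetric statement holds for $\tilde x_j$. GARP forbids each bundle from being strictly inside the other's budget. Since $(d_i-d_j)/(d_i+d_j)=\tanh(a_i-a_j)$, all $i,j\ge1$ satisfy
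$$2x_i-1\le\tanh(a_i-a_j)+2\eta\quad\text{or}\quad2\tilde x_j-1\le\tanh(a_j-a_i)+2\eta.\tag{8}$$

*Step 2: a potential.* Let $f(x)=\ln(2\cosh x)$ and $\Psi(u,v)=(u+v)f(u-v)/\gamma$. We claim that for $1\le i\le k$ and all $v$,
$$\Psi(a_i,v)-\Psi(a_{i-1},v)\ge\tanh(a_i-v).\tag{9}$$
Put $H(x)=f(x)-xf'(x)$ and $\sigma=\tanh x$. Then
$$H(x)=\ln2-\sum_{n\ge1}\frac{\sigma^{2n}}{2n(2n-1)}\ge(1-\sigma^2)\ln2=f''(x)\ln2,$$
because the coefficients of the series sum to $\ln2$.

We have $\gamma\,\partial_u\Psi=H(u-v)+2uf'(u-v)$. Integrate the second term by parts, using $a_i^2-a_{i-1}^2=\gamma$. This shows that $\gamma$ times the left side of (9) minus $\gamma$ times its right side equals
$$\int_{a_{i-1}}^{a_i}\big[H(u-v)-(u^2-a_{i-1}^2)f''(u-v)\big]\,du.$$
The interval has length $w\le\frac12\sqrt{\gamma/i_0}$. Let $b>0$ be the minimum of $f''(u-v)$ on it. Since $|(\ln f'')'|\le2$, the maximum is at most $be^{2w}$. By convexity, the average of $u^2-a_{i-1}^2$ on the interval is at most $\gamma/2$. The integral is therefore at least $wb(\ln2-\gamma e^{2w}/2)\ge0$. This proves (9).

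*Step 3: induction.* We claim that for $0\le i,j\le k$,
$$\sum_{n=1}^i(2x_n-1)+\sum_{n=1}^j(2\tilde x_n-1)\le\Psi(a_i,a_j)+2\eta(i+j).$$
Since $f(x)\ge|x|$, we have $\Psi(a_i,a_j)\ge|i-j|$. This proves the claim when $i=0$ or $j=0$. Otherwise, use induction on $i+j$. If the first inequality in (8) holds, combine it with (9) and the claim for $(i-1,j)$. If the second holds, use the claim for $(i,j-1)$ and the symmetry of $\Psi$.

At $i=j=k$, the claim bounds the average share of undiscounted goods by
$$\frac12+\frac{\ln2}T\sqrt{\frac{T/2+i_0}\gamma}+\eta.$$
Take $\eta=1/T$, and let $\gamma$ increase to $2\ln2$ slowly enough that $i_0=o(T)$. ∎

### A.7. Proof of Theorem 4

The first lower bound follows from Theorem 3 and $d_\alpha(m)\le\sqrt T\max_{t,l}|m_{t,l}/\alpha_l-1|$.

For the upper bound, split the goods into groups with total shares $a$ and $1-a$, and use the design in Proposition 1. In each trial, start from $\alpha$ and move a share $\delta$ from the discounted group to the other, proportionally within groups. The average share of undiscounted goods becomes $1/2+\delta$, and the largest relative deviation is $\delta/a$. For large $T$, this array is feasible and refuted for some $\delta=(\frac12+o(1))\sqrt{\ln2/T}$. If $T$ is odd, use $T-1$ trials and add any new budget with shares $\alpha$.

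It remains to prove the sharper lower bound for two goods with equal shares. Write $m_{t,1}=(1+x_t)/2$. By (6), $m\in\mathcal Z_T$ if $x\cdot y\le\mathbb E|y\cdot\boldsymbol\xi|$ for all $y\in\mathbb R^T$. Theorem 1 therefore gives
$$\rho_T(\alpha)\ge\lambda_T:=\min\{\mathbb E|y\cdot\boldsymbol\xi|:\|y\|_1=1\}.$$
The objective is convex and invariant under permutations. Averaging the positive coordinates, and separately the negative ones, preserves $\|y\|_1$. Hence some minimizer $y$ has all its positive coordinates equal and all its negative coordinates equal. Let $b$ be the sum of its positive coordinates.

Consider any subsequence along which $\sqrt T\lambda_T$ is bounded. Jensen's inequality gives $|2b-1|\le\lambda_T\to0$, and Lemma 2 gives $\|y\|\to0$. The form of $y$ implies $\|y\|^2\ge\min\{b,1-b\}\|y\|_\infty$. Thus $\|y\|_\infty/\|y\|\to0$.

By Lindeberg's theorem, $\mathbf w_T=\sum_ty_t(\boldsymbol\xi_t-1)/\|y\|$ converges in distribution to a standard normal variable $\mathbf w$. Second moments are bounded, so convergence also holds in Wasserstein distance of order one. Hence
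$$\frac{\lambda_T}{\|y\|}\ge\inf_{v\in\mathbb R}\mathbb E|\mathbf w_T+v|\longrightarrow\inf_{v\in\mathbb R}\mathbb E|\mathbf w+v|=\sqrt{2/\pi}.$$
Since $\|y\|\ge T^{-1/2}$, the result follows. ∎

### A.8. Proof of Proposition 2

For $q\in\Pi$, let $\mu(q)=-q\cdot\nabla V(q)>0$. Take $\alpha=(1/L,\dots,1/L)$ and $\Theta=\varepsilon(\Delta-\alpha)$, and define
$$V_\theta(q)=V(q)-\sum_l\theta_l\ln q_l.$$
For small $\varepsilon$, depending only on $V$ and $\Pi$, every $V_\theta$ is strictly convex on $\Pi$ and has strictly negative partial derivatives there.

Let $c_t(\theta)=-\nabla V_\theta(p_t)/\mu(p_t)$. By Roy's identity, its shares are $s_t(\theta)=s^0(p_t)+\theta/\mu(p_t)$. They are positive, sum to one, and are affine in $\theta$. For $r\ne t$, strict convexity gives
$$V_\theta(p_r)>V_\theta(p_t)-\mu(p_t)\big(p_r\cdot c_t(\theta)-1\big),$$
which implies (1).

Set $\kappa=\varepsilon\kappa_L/(L\max_\Pi\mu)$. For $m$ as in the statement, the array
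$$\tilde m_t=\alpha+\mu(p_t)\big(m_t-s^0(p_t)\big)/\varepsilon$$
has $d_\alpha(\tilde m)\le\kappa_L$. By (5), it is generated by some $\Delta$-valued $\phi$. Lemma 1, applied to $\varepsilon(\phi-\alpha)$, gives $m\in\mathcal M(p)$. ∎

### A.9. Proof of Theorem 5

*Part (ii).* For a nonempty finite set $\Gamma\subset\mathbb R^L_{++}$, let $U(c)=\min_{g\in\Gamma}g\cdot c$. Let $g(c)$ be the first minimizer in a fixed ordering, and define
$$\mathbf p^*_t=g(\mathbf c_t)/U(\mathbf c_t).$$
Then $\mathbf p^*_t\cdot\mathbf c_t=1$ and $\mathbf p^*_t\cdot\mathbf c_r\ge U(\mathbf c_r)/U(\mathbf c_t)$. The product of these costs around any cycle is at least one, so GARP holds.

Observed prices are bounded, so $\sum_l\mathbf c_{t,l}$ is bounded away from zero. Thus $\mathbf p^*_t$ is bounded. Its mean $b(\Gamma)$ is the same for all $t$. We may draw $\Gamma$ from any finite mixture, independently of the data. It therefore suffices to show that $\bar p$ lies in the closed convex hull of the vectors $b(\Gamma)$. By separation, we need
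$$\sup_\Gamma\ y\cdot b(\Gamma)\ge y\cdot\bar p\quad\text{for every }y\in\mathbb R^L.$$

If $y\cdot\bar p\le0$, take $\Gamma=\{\bar p\}$. The hypothesis gives
$$y\cdot b(\Gamma)=(y\cdot\bar p)\,\mathbb E[1/(\bar p\cdot\mathbf c_1)]\ge y\cdot\bar p.$$

If $y\cdot\bar p>0$, the set $J=\{l:y_l>0\}$ is nonempty. Let $e_l$ be the $l$th unit vector, let $\iota$ be the vector of ones, and take $\Gamma_\varepsilon=\{e_l/y_l+\varepsilon\iota:l\in J\}$. With $\mathbf u=\min_{l\in J}\mathbf c_{1,l}/y_l$, we have
$$y\cdot\mathbf p^*_1=\frac{1+\varepsilon\,y\cdot\iota}{\mathbf u+\varepsilon\,\iota\cdot\mathbf c_1}.$$
This is positive for small $\varepsilon$ and tends to $1/\mathbf u\in(0,\infty]$ as $\varepsilon\to0$. Also $y\cdot\mathbf p_1\le1/\mathbf u$, because
$$\mathbf u\,(y\cdot\mathbf p_1)\le\sum_{l\in J}\mathbf c_{1,l}\mathbf p_{1,l}\le1.$$
Fatou's lemma gives $\liminf_{\varepsilon\to0}y\cdot b(\Gamma_\varepsilon)\ge y\cdot\bar p$, as required.

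*Part (i).* Exchange prices and quantities in the preceding argument. The vector $\bar c$ may have zero components. The bundle $\bar c/(\mathbf p_t\cdot\bar c)$ is still admissible, and it is integrable by hypothesis.

*Part (iii).* Convexity of $x\mapsto1/x$ gives
$$\frac1{\bar p\cdot\mathbf c_1}=\Big(\sum_l\mathbf s_{1,l}\frac{\bar p_l}{\mathbf p_{1,l}}\Big)^{-1}\le\sum_l\mathbf s_{1,l}\frac{\mathbf p_{1,l}}{\bar p_l}.$$
Under independence, the right side has mean one.

Next put $\bar s=\mathbb E[\mathbf s_1]$ and restrict all sums to goods with $\bar s_l>0$. For these goods, independence gives $\bar c_l=\bar s_l\,\mathbb E[1/\mathbf p_{1,l}]<\infty$. The same convexity inequality yields
$$\frac1{\mathbf p_1\cdot\bar c}\le\sum_l\frac{\bar s_l}{\mathbf p_{1,l}\,\mathbb E[1/\mathbf p_{1,l}]},$$
and the right side again has mean one. ∎
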